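# TRANSFINITE VALUE ITERATION FOR MARKOVIAN DECISION PROCESSES WITH INCOMPLETE STATE OBSERVATION

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Sawaragi and Yoshikawa [6] reduced a Markovian decision process with incomplete state observation (MDP–II) to a completely observed process whose states are conditional distributions. They allowed any Borel set of actions, and they included the negative case, in which costs are non-negative and undiscounted.

In that case the optimal $n$-stage costs $V_n$ need not converge to the optimal cost $V$ (Strauch [8]). Maitra and Sudderth [5] proved that $V$ is reached if the iteration is continued transfinitely; see also Yu [12]. Ordinary convergence is known under compactness and continuity assumptions [2], [7], and under Whittle's condition [11]. For arbitrary action sets, Yu and Bertsekas [13, Corollary 5.1] proved it when $V$ is finite and there are finitely many completely observed states.

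The last result does not pass through the reduction of [6], which turns a finite set of states into a continuum. We therefore ask how long the iteration can last with $d$ hidden states, and how this depends on the measuring system. Let $\tau$ be the largest number of mutually singular distributions of the state which all produce the same distribution of the signal. We show that, for bounded costs and finite $V$, the iteration converges uniformly in $\omega^\tau$ steps, that is, after $\tau$ nested passages to the limit. This bound is best possible for every measuring system with $d\ge2$. In particular, $V_n\to V$ in all such problems if and only if the observation matrix has rank $d$. For unbounded costs the upper bound holds with $d$ in place of $\tau$, and allowing $V$ to be infinite multiplies either bound by at most $2^d-1$. No compactness or continuity in the action is assumed.

The ordinal $\omega^d$ is familiar from the termination of programs with $d$ counters [1], and the example in Section 6 is modelled on nested counters. Nested limits also occur for probabilistic automata [3]. When $\tau=1$, Lemma 5 is a form of the known principle that observability makes a filter stable [4], [10].

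**2. Definitions and notation.** We use the model of [6], with $d$ states forming a set $S$, a countable set $M$ of signals, and a Borel set $A$ of actions. An action $a$ has a column vector of costs $c_a=-r^s(\cdot,a)\in[0,\infty)^S$ and a transition matrix $P_a$. After each transition a signal $m$ is observed with probability $Q(s,m)=q^m(m\mid s)$, where $s$ is the new state. Let $D_m$ be the diagonal matrix with entries $Q(s,m)$.

Measures are row vectors, $|x|$ is the $\ell^1$ norm, and $1_F$ is the indicator of $F\subset S$. The set of probabilities on $S$ is $\Phi$. The *signal law* of $x\in\Phi$ is $xQ$. A function on a subset of $\Phi$ is always extended by $f(tx)=tf(x)$ for $t>0$, and $f(0)=0$. It is *monotone* if $0\le y\le x$ implies $f(y)\le f(x)$. The letters $\alpha,\beta,\gamma,\lambda$ denote ordinals, and $\omega$ is the first infinite ordinal.

Let $V(x)$ be the infimum over policies of the expected total cost, given the initial information $x\in\Phi$. For $f:\Phi\to[0,\infty]$ put

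$$Tf(x)=\inf_{a\in A}\Big\{xc_a+\sum_m f(xP_aD_m)\Big\}.\tag{1}$$

Define $V_0=0$, $V_{\alpha+1}=TV_\alpha$, and $V_\lambda=\sup_{\alpha<\lambda}V_\alpha$ for limit ordinals $\lambda$. We recall the following standard facts [5], [8].

LEMMA 1. *The $V_\alpha$ are non-decreasing in $\alpha$, and $V_\alpha\le V$. If $f\ge0$ and $Tf\le f$, then $V\le f$. Hence $V_\alpha=V$ for all large $\alpha$.*

PROOF. Conditioning on the first action and signal gives $TV\le V$. The first two assertions follow by induction. Suppose $Tf\le f$ and $f(x)<\infty$. After each signal string of length $t$, choose an action within $\varepsilon2^{-t}$ of the infimum (1) at the current conditional distribution. There are only countably many strings, so this defines a policy. Its cost from $x$ is at most $f(x)+2\varepsilon$. Finally, the iteration must become constant, and its final value is a fixed point of $T$. □

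By induction all $V_\alpha$, and so also $V$, are monotone. Thus the finiteness of $V_\alpha(x)$ depends only on $\operatorname{supp}x$, and a finite $V$ is bounded on $\Phi$ by $V(1_S)$.

The *index* $\tau$ of $Q$ is the largest number of elements of $\Phi$ with pairwise disjoint supports and a common signal law. If $Q$ has rank $r$, then

$$\lceil d/r\rceil\le\tau\le d-r+1.\tag{2}$$

Indeed, the differences of such elements span a subspace of dimension $\tau-1$ annihilated by $Q$. For the lower bound, apply Tverberg's theorem [9] to the rows of $Q$: any $(k-1)r+1$ points in an affine space of dimension $r-1$ can be divided into $k$ sets whose convex hulls have a common point. In particular, $\tau=1$ if and only if $r=d$.

**3. Truncated processes.** We first study an iteration whose values are bounded. Fix $B>0$ and a family $\mathscr F$ of subsets of $S$ which is closed under taking subsets and has a non-empty member. Put

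$$X=\{x\in\Phi:\operatorname{supp}x\in\mathscr F\}.$$

For a bounded $f\ge0$ on $X$, let $f^\infty$ be its extension by $+\infty$ to $\Phi$, and define $Lf=\min(B,Tf^\infty)$ on $X$. The operator $L$ is order preserving and concave, and $L(f+\varepsilon)\le Lf+\varepsilon$ for constants $\varepsilon\ge0$.

Let $u_\alpha$ be the transfinite iterates of $L$ starting from $0$. They are monotone functions, non-decreasing in $\alpha$, with values in $[0,B]$ on $X$. Let $\mathscr G$ be the set of their finite convex combinations. By concavity, $g\le Lg$ for $g\in\mathscr G$.

A *class* will mean a family of subsets of $X$ closed under taking subsets. A class $\mathscr I$ has *order* $\gamma\ge1$ if, for all $g\in\mathscr G$, all $\beta$ and all $\varepsilon\ge0$,

$$\{g-u_\beta>\varepsilon\}\in\mathscr I\quad\text{implies}\quad\inf_{\alpha<\beta+\gamma}\ \sup_X\,(g-u_\alpha)\le\varepsilon.\tag{3}$$

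If $X$ itself belongs to a class of order $\omega^k$, then taking $g=u_{\omega^k+1}$, $\beta=0$ and $\varepsilon=0$ gives

$$Lu_{\omega^k}=u_{\omega^k},\qquad u_\alpha\to u_{\omega^k}\ \text{ uniformly as }\alpha\uparrow\omega^k.\tag{4}$$

We say that $\mathscr J$ *reduces to* $\mathscr I$ if every sequence $O_1\supset O_2\supset\cdots$ of non-empty members of $\mathscr J$ admits a constant $\Lambda\ge1$ with the following property. For each $\kappa>0$ there is an $n$ such that, for all $n'$ and $\alpha$,

$$\Big\{x\in O_n:\ u_\alpha(x)>\Lambda\sup_{O_{n'}}u_\alpha+\kappa\Big\}\in\mathscr I.\tag{5}$$

LEMMA 2. *If $\mathscr I$ has order $\gamma$ and $\mathscr J$ reduces to $\mathscr I$, then $\mathscr J$ has order $\gamma\omega$.*

PROOF. Suppose that $\{g-u_\beta>\varepsilon\}\in\mathscr J$ but the conclusion of (3) fails for $\gamma\omega$. Put $\beta_n=\beta+\gamma n$. For some $\theta\in(0,1)$,

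$$\delta_n=\sup_X(\theta g-u_{\beta_n})\downarrow\delta>\varepsilon.$$

Put $\sigma_n=(\delta-\varepsilon)/(2n)$ and $O_n=\{\theta g-u_{\beta_n}>\delta-\sigma_n\}$. These sets are non-empty, decrease, and belong to $\mathscr J$. On each of them $g>\delta/2$. Let $\Lambda$ be the associated constant.

Given $\kappa>0$, take $n$ as in (5). Choose $0<\rho\le1-\theta$ with $\rho B\le\sigma_n$, and then $N\ge n$ with

$$\delta_N-\delta+\sigma_{N+1}\le\rho\kappa.$$

For arbitrary $n'$ and $\alpha$, put

$$b=\Lambda\sup_{O_{n'}}u_\alpha+\kappa,\qquad h=\theta g+\rho u_\alpha.$$

Since $u_0=0$, we have $h\in\mathscr G$. At any point where $h-u_{\beta_N}>\delta_N+\rho b$, we have both $u_\alpha>b$ and $\theta g-u_{\beta_n}>\delta-\sigma_n$. By (5) the set of these points belongs to $\mathscr I$. Hence for each $\varepsilon'>0$ there is an $\alpha'<\beta_{N+1}$ with

$$h\le u_{\alpha'}+\delta_N+\rho b+\varepsilon'.$$

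Apply $L$, use its concavity, and let $\varepsilon'\to0$. This gives

$$\theta g+\rho u_{\alpha+1}\le Lh\le u_{\beta_{N+1}}+\delta_N+\rho b.$$

Evaluating on $O_{N+1}$, we obtain

$$\sup_{O_{N+1}}u_{\alpha+1}\le\Lambda\sup_{O_{n'}}u_\alpha+2\kappa\qquad\text{for all }n',\alpha.\tag{6}$$

For $i\ge0$ let $b_i=(\delta/2)(2\Lambda)^{-i}$, and let $n_i$ be the number $N+1$ obtained for $\kappa=b_i/4$. We claim that $u_\alpha\le b_i$ on $O_{n_i}$ for all $i$. This is true for $\alpha=0$, passes to successors by (6) with $n'=n_{i+1}$, and passes to suprema. Therefore $g\le\delta/2$ on $O_{n_0}$, a contradiction. □

LEMMA 3. *Statement* (4) *holds with $k=d$.*

PROOF. Let $x_{(i)}$ be the $i$th largest coordinate of $x$, with $x_{(d+1)}=0$. Let $\mathscr J_i$ be the class of sets on which $x_{(i)}$ is bounded away from zero. Then $\mathscr J_{d+1}=\{\emptyset\}$ has order 1, and $X\in\mathscr J_1$. By Lemma 2 it suffices to reduce $\mathscr J_i$ to $\mathscr J_{i+1}$.

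Let the $O_n$ decrease, with $x_{(i)}\ge\eta>0$ on $O_1$. The type of $x$ is the pair consisting of its support and the set of positions of its $i$ largest coordinates, ties being broken by a fixed rule. There are finitely many types, so we can choose $n$ such that every type occurring in $O_n$ occurs in every $O_{n'}$.

Given $n'$, choose in $O_{n'}$ a representative of each of these types. Let $\eta'$ be the least positive coordinate of the representatives. If $x\in O_n$ and $x_{(i+1)}\le\eta'$, then $x\le z/\eta$, where $z$ represents its type. Hence $u_\alpha(x)\le u_\alpha(z)/\eta$. This proves (5) with $\Lambda=1/\eta$. □

**4. Comparison of nearby distributions.** In this section and in Lemmas 6 and 7 the costs are bounded, and we scale them to be at most 1. To replace $d$ by $\tau$, we first distinguish coordinates which are zero from those which are arbitrarily small.

Let

$$\bar X=\{(F,x):F\in\mathscr F,\ x\in\Phi,\ \operatorname{supp}x\subset F\}.$$

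This is a finite disjoint union of compact simplices. We identify $X$ with a dense subset by $x\mapsto(\operatorname{supp}x,x)$. Extend a bounded monotone $f$ on $X$ by

$$f(F,x)=\lim_{t\downarrow0}f(x+t1_F),\qquad x\in[0,\infty)^F.$$

The extension is monotone and homogeneous, and agrees with $f$ when $\operatorname{supp}x=F$. It is continuous: for $0<t<1$ and all $y\in[0,\infty)^F$ near $x$,

$$(1-t)f(F,x)\le f(F,y)\le f(x+t1_F).$$

Note that the identity $u_\lambda=\sup_{\alpha<\lambda}u_\alpha$ holds on $X$ but may fail on $\bar X$.

Let $E_a$ be the set of positions of the positive entries of $P_a$. Let $\bar A$ be the closure of the set of triples $(E_a,P_a,c_a)$, the first coordinate being discrete. This set is compact. For $(E,P,c)\in\bar A$ put

$$F_m=\{s':Q(s',m)>0\text{ and }(s,s')\in E\text{ for some }s\in F\}.$$

The triple is a *move* at $\xi=(F,x)$ if all $F_m$ belong to $\mathscr F$. Its *successors* are the points $\xi_m=(F_m,xPD_m/p_m)$ for which $p_m=|xPD_m|>0$. For bounded monotone $f$,

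$$Lf(F,x)=\min\Big\{B,\ \min_{\text{moves}}\Big[xc+\sum_m f(F_m,xPD_m)\Big]\Big\},\tag{7}$$

where an empty minimum is $+\infty$. To see this, note that the series converges uniformly, since $\sum_m\max_sQ(s,m)\le d$. The bracket is therefore jointly continuous in $x$ and the move. The moves form a compact set in which those coming from $A$ are dense. Thus the two sides of (7) are continuous and agree on $X$.

Let $Y_j$ be the set of $x\in\Phi$ for which there are $\nu_1,\dots,\nu_j\in\Phi$ such that $x,\nu_1,\dots,\nu_j$ have pairwise disjoint supports and a common signal law. Then $Y_0=\Phi$ and $Y_\tau=\emptyset$. Each $Y_j$ is closed, as one sees by taking convergent subsequences along which all the supports are constant.

A move at $(F,x)$ is *free* if $xc=0$. It is a *$j$-move* if, in addition, $xP\in Y_j$. A non-empty $K\subset\bar X$ is *$j$-viable* if each of its points has a $j$-move with all successors in $K$.

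A *plan* consists of a starting point and an element of $\bar A$ for each finite signal string. We require that element to be a move at the current point whenever the string has positive probability.

LEMMA 4. *Let $0\le j<\tau$, and let $K_0\subset\bar X$ be compact with no $(j+1)$-viable subset. There are an integer $\ell\ge1$ and a number $0<\eta\le1$ with the following properties. Call $x$ remote if its distance from $Y_{j+1}$ is at least $1/\ell$, the distance from the empty set being infinite.*

(a) *If a plan almost surely stays in $K_0$ and makes only free moves, then with probability at least $1/\ell$ one of its first $\ell$ moves has $xP$ remote.*

(b) *Let $x\in Y_j$ be remote, and let $\mu\in\Phi$ satisfy $x(\operatorname{supp}\mu)\le\eta$. If $j\ge1$, suppose also that $\operatorname{supp}\mu\subset\operatorname{supp}x$. Then $|xQ-\mu Q|\ge\eta$.*

PROOF. Suppose that for every $\ell$ some plan violates (a). There are countably many strings, so along a subsequence the starting points and all the assigned triples converge. Consider a string of positive probability under the limiting plan. For large $\ell$ in the subsequence, its length is less than $\ell$ and its probability exceeds $1/\ell$. The move made there is thus free and has $xP$ within $1/\ell$ of $Y_{j+1}$. In the limit it is a $(j+1)$-move at a point of $K_0$. The points reached with positive probability by the limiting plan therefore form a $(j+1)$-viable subset of $K_0$, which is impossible.

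Fix $\ell$ as in (a), and suppose that $x_n,\mu_n$ violate (b) for $\eta=1/n$. Let $\nu_{1,n},\dots,\nu_{j,n}$ witness $x_n\in Y_j$. Pass to a subsequence along which all these vectors converge and have constant supports. The limit $x$ vanishes on $\operatorname{supp}\mu_n$. Hence the limits $x,\mu,\nu_1,\dots,\nu_j$ have pairwise disjoint supports and a common signal law. Thus $x\in Y_{j+1}$, although $x$ is remote. □

LEMMA 5. *Under the hypotheses of Lemma 4 there are constants $\Lambda,\Gamma\ge1$ with the following property. Let $K\subset K_0$ be $j$-viable, $(F,z)\in K$ and $(F,y)\in\bar X$. If $j\ge1$, suppose that $\operatorname{supp}y\subset\operatorname{supp}z$. Then for every $\alpha$,*

$$u_\alpha(F,y)\le\Lambda\sup_Ku_\alpha+\Gamma|y-z|^{1/2}.\tag{8}$$

PROOF. Put $\Lambda=2/\eta$. Choose a plan from $(F,z)$ which makes $j$-moves and stays in $K$. Probabilities and expectations below refer to this plan.

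For a signal string $h$, let $y_h,z_h$ be obtained from $y,z$ by multiplying by the successive matrices $PD_m$, without normalization. Let $F_h$ be the corresponding set, and put

$$e_h=(y_h-\Lambda z_h)^+.$$

Call $h$ *live* if $|y_{h'}|<2|z_{h'}|$ for all its initial segments $h'$, including $h$ itself. If the string $h$ observed up to time $t$ is live, put $R_t=|e_h|/|z_h|$; otherwise put $R_t=0$. Then $R_t\le2$ and $R_0\le|y-z|$. We show that $R_t$ decays geometrically.

Let $P$ be the matrix used at a live $h$, and put $e'=(y_hP-\Lambda z_hP)^+$. We have $e'\le e_hP$ and $e_{hm}=e'D_m$. Hence $R_t$ is a supermartingale, and so is $\sqrt{R_t}$.

Suppose that $x=z_hP/|z_h|$ is remote and $e'\ne0$, and put $\mu=e'/|e'|$. On $\operatorname{supp}\mu$ we have $z_hP<y_hP/\Lambda$, so $x(\operatorname{supp}\mu)\le2/\Lambda=\eta$. If $j\ge1$, then $y$ is dominated by a multiple of $z$, so $\operatorname{supp}\mu\subset\operatorname{supp}x$. Thus Lemma 4(b) applies. For probability vectors $p,p'$ one has

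$$\sum_m\sqrt{p_mp'_m}\le1-|p-p'|^2/8.$$

Consequently, at a remote step,

$$E\big[\sqrt{R_{t+1}}\mid h\big]\le(1-\eta^2/8)\sqrt{R_t}.\tag{9}$$

This also holds, trivially, when $e'=0$ or $h$ is not live.

Condition on the history up to time $t$. Let $H$ be the event that one of the next $\ell$ steps is remote. Let $\sigma$ be the time of the first such step on $H$, and $t+\ell$ otherwise. By optional stopping, (9), the Cauchy–Schwarz inequality and Lemma 4(a),

$$E\sqrt{R_{t+\ell}}\le E\Big[\sqrt{R_\sigma}\Big(1-\frac{\eta^2}{8}1_H\Big)\Big]\le\sqrt{R_t}\Big(1-\frac{\eta^2}{8\ell}\Big)^{1/2}.$$

Since $R_t\le2$, it follows that

$$\sum_{h\text{ live}}|e_h|=\sum_tER_t\le C|y-z|^{1/2},\tag{10}$$

where $C$ depends only on $\ell$ and $\eta$.

Now use the same moves starting from $y$. At a live $h$ the cost is $y_hc\le\Lambda z_hc+e_hc\le|e_h|$. Let $w=(y-z)^+$, and define $w_h$ in the same way as $y_h$. At a string where liveness first fails,

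$$|y_h|\le2(|y_h|-|z_h|)\le2|w_h|.$$

None of these strings extends another, so their total $y$-mass is at most $2|y-z|$. Iterating $u_\alpha\le Lu_\alpha$ by means of (7), we obtain for every $t$

$$u_\alpha(F,y)\le C|y-z|^{1/2}+2B|y-z|+\sum_{\substack{h\text{ live}\\ \text{of length }t}}|z_h|\,u_\alpha\Big(F_h,\ \Lambda\frac{z_h}{|z_h|}+\frac{e_h}{|z_h|}\Big).$$

Here $(F_h,z_h/|z_h|)\in K$. By (10), $R_t\to0$ in probability, and $u_\alpha$ is uniformly continuous on bounded sets. The upper limit of the last sum is therefore at most $\Lambda\sup_Ku_\alpha$. Since $|y-z|\le2$, this proves (8). □

**5. $\tau$ limits are enough.** Let $\mathscr I_j$ be the class of subsets of $X$ whose closure in $\bar X$ has no $j$-viable subset. Since $Y_\tau$ is empty, $X\in\mathscr I_\tau$. We shall show that $\mathscr I_j$ has order $\omega^j$ for $1\le j\le\tau$.

LEMMA 6. *The class $\mathscr I_1$ has order $\omega$.*

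PROOF. Let $\{g-u_\beta>\varepsilon\}\in\mathscr I_1$, let $K_0$ be its closure, and suppose that the conclusion of (3) fails. Choose $\theta\in(0,1)$ such that

$$\delta=\lim_n\max_{\bar X}(\theta g-u_{\beta+n})>\varepsilon.$$

On $\bar X$ let $w$ be the decreasing limit of the continuous functions $\theta g-u_{\beta+n}$. Then $w\le\delta$, and $K=\{w=\delta\}$ is non-empty by compactness. The open subset of $\bar X$ where $g-u_\beta>\varepsilon$ contains $K$. As $X$ is dense, $K\subset K_0$.

We claim that $K$ is 0-viable. Let $\xi=(F,x)\in K$. Since $u_{\beta+n+1}(\xi)\le\theta B-\delta<B$, the value $Lu_{\beta+n}(\xi)$ is attained in (7) by a move. Using $g\le Lg$, we see that this move satisfies, for all $i\le n$,

$$\delta\le-(1-\theta)xc+\sum_mp_m(\theta g-u_{\beta+i})(\xi_m).$$

Take a limit point of these moves, and then let $i\to\infty$. The limiting move satisfies

$$\delta\le-(1-\theta)xc+\sum_mp_mw(\xi_m).$$

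Since $w\le\delta$, it is free and all its successors lie in $K$. This proves the claim.

We now show by induction that $u_\alpha=0$ on $K$. The successor step follows from viability and (7). Let $\lambda$ be a limit ordinal and $(F,z)\in K$. For every $y\in\Phi$ with support $F$, Lemma 5 with $j=0$ gives

$$u_\lambda(y)=\sup_{\alpha<\lambda}u_\alpha(y)\le\Gamma|y-z|^{1/2}.$$

Letting $y\to z$ gives $u_\lambda(F,z)=0$. Thus $g=0$ on $K$, which contradicts $\delta>0$. □

LEMMA 7. *For $1\le j<\tau$, the class $\mathscr I_{j+1}$ reduces to $\mathscr I_j$.*

PROOF. Let $O_1\supset O_2\supset\cdots$ be non-empty members of $\mathscr I_{j+1}$. Take $\Lambda,\Gamma$ from Lemma 5 with $K_0=\overline{O_1}$. Let $W_n$ be the union of the $j$-viable subsets of $\overline{O_n}$. These sets decrease, and each is empty or $j$-viable.

For $G\subset F\in\mathscr F$ put

$$W_n^{F,G}=\{x:(F,x)\in W_n,\ \operatorname{supp}x=G\}.$$

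For each of the finitely many pairs $(F,G)$, the closures of these sets form a decreasing sequence of compact sets. They are eventually empty, or converge in the Hausdorff metric to their intersection. Given $\kappa>0$, we can therefore choose $n$ such that, for every pair and every $n'$, each point of $W_n^{F,G}$ is within $(\kappa/(2\Gamma))^2$ of a point of $W_{n'}^{F,G}$.

By Lemma 5 with $K=W_{n'}$, and the continuity of $u_\alpha$,

$$u_\alpha\le\Lambda\sup_{O_{n'}}u_\alpha+\kappa/2\qquad\text{on }W_n.$$

The closure of the set in (5) is thus contained in $\overline{O_n}$ and disjoint from $W_n$. Hence it has no $j$-viable subset. □

THEOREM 1. *Consider the negative case of MDP–II with $d$ states. Put $k=\tau$ if the costs are bounded, and $k=d$ otherwise.*

(a) *If $V$ is finite on $\Phi$, then $V_\alpha\to V$ uniformly on $\Phi$ as $\alpha\uparrow\omega^k$.*

(b) *In all cases, $V_\alpha=V$ for $\alpha=\omega^k\cdot(2^d-1)$.*

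PROOF. For every $\mathscr F$ and $B$, statement (4) holds with this $k$. This follows from Lemmas 2, 6 and 7 for bounded costs, and from Lemma 3 otherwise.

For (a), let $\mathscr F$ consist of all subsets of $S$, and take $B>V(1_S)$. Then $u_\alpha=V_\alpha$ for all $\alpha$, and the assertion follows from (4) and Lemma 1.

For (b), put $\beta_i=\omega^k\cdot i$ and

$$\mathscr F_i=\{F:V_{\beta_i}(1_F)<\infty\},\qquad 0\le i\le2^d-1.$$

These families decrease and are closed under taking subsets. If the last is $\{\emptyset\}$, then the last iterate is infinite everywhere and equals $V$.

Otherwise $\mathscr F_i=\mathscr F_{i+1}$ for some $i$. Take this family as $\mathscr F$, and take $B>\sup_XV_{\beta_{i+1}}$. Since $V_{\beta_i}=\infty$ outside $X$, induction gives $u_\gamma^\infty\le V_{\beta_i+\gamma}$ for all $\gamma$. Hence $u=u_{\omega^k}$ satisfies $Lu=u<B$, so that $Tu^\infty\le u^\infty$. By Lemma 1,

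$$V\le u^\infty\le V_{\beta_{i+1}}\le V.\qquad\square$$

**6. $\tau$ limits are needed.** We next show that the exponent is exact for each measuring system.

THEOREM 2. *Let $Q$ be any measuring system on $d$ states, with index $\tau$.*

(a) *There is a problem with this measuring system, countably many actions and bounded costs, in which $V_\alpha\ne V$ for every $\alpha<\omega^\tau$.*

(b) *If $d\ge2$, then for each $\alpha<\omega^\tau$ there is a problem with this measuring system, countably many actions, bounded costs and finite $V$, in which $V_\alpha\ne V$.*

PROOF. First consider a process with states $0,\dots,\tau-1$ and only one signal. For a distribution $x$ write $x_\tau=1$. The actions are the pairs $(i,n)$ with $0\le i<\tau$ and $n\ge1$. Under $(i,n)$, each of the states $1,\dots,i$ moves to 0 with probability $1-1/n$, and no other motion occurs. The expected cost is $x_{i+1}$. That is, the cost is the indicator of state $i+1$ if $i<\tau-1$, and is identically 1 if $i=\tau-1$.

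We claim that

$$V_\alpha(x)\le\sum_{l=0}^{\tau-1}n_lx_{l+1}\qquad\text{for }\alpha=\omega^{\tau-1}n_{\tau-1}+\cdots+\omega n_1+n_0.\tag{11}$$

This is clear for $\alpha=0$. Otherwise let $i$ be least with $n_i>0$, and let $\alpha'$ be obtained by lowering $n_i$ by one. Then

$$V_\alpha=\sup\{V_{\beta+1}:\alpha'\le\beta<\alpha\}.$$

Each such $\beta$ has the same coefficients as $\alpha'$ in positions $l\ge i$. Estimate $V_{\beta+1}(x)$ by using the action $(i,n)$ and the inductive bound for $V_\beta$. As $n\to\infty$, the terms with $l<i$ vanish. The others are unchanged, and the immediate cost adds $x_{i+1}$. This proves (11).

Let all coordinates of $x$ be positive. In any sequence of actions, let $i$ be the largest first index used infinitely often. The coordinate $x_{i+1}$ changes only finitely often and remains positive, and it is paid infinitely often. As there is only one signal, every policy is a mixture of action sequences. Hence $V(x)=\infty$, whereas the bound (11) is finite.

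If $\tau\ge2$, add an action which costs a constant $C$ and sends every state to 0. After it, the action $(0,1)$ can be used forever at no cost. Now $V\le C$, with equality at every strictly positive $x$, and (11) remains valid. Taking $C>\sum_ln_l$ gives $V_\alpha\ne V$.

We transfer both examples to $Q$. Let $\mu_0,\dots,\mu_{\tau-1}$ have disjoint supports and common signal law $p$. Partition $S$ into blocks $S_i\supset\operatorname{supp}\mu_i$. Let the costs and the motion between blocks be those just described. Whenever the new block is $S_i$, draw the new state from $\mu_i$. If $\pi(x)$ is the vector of block masses and $P_a^0$ is the transition matrix between blocks, then

$$\pi(xP_aD_m)=p(m)\,\pi(x)P_a^0.$$

By homogeneity, every iterate in the new problem is the corresponding old iterate composed with $\pi$. By Lemma 1 the same holds for $V$. This proves (a), and also (b) for $\tau\ge2$.

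For (b) with $\tau=1$, use a single action. Let one state be absorbing and free of cost. Let each other state cost 1 and move to the absorbing state with probability $1/2$, remaining in place otherwise. Then $V\le2$, and $V_n\ne V$ for every finite $n$. □

Combining Theorems 1(a) and 2(b) with (2), we obtain a criterion for ordinary convergence.

THEOREM 3. *For a measuring system $Q$ on $d$ states, the following are equivalent.*

(a) *$Q$ has rank $d$.*

(b) *In every negative problem with this measuring system, bounded costs and finite $V$, the optimal $n$-stage costs converge to $V$ for every initial information.*

(c) *In every such problem they converge to $V$ uniformly on $\Phi$.*

The boundedness of the costs cannot be omitted. Let $S=M=\{0,1\}$, and let the signal equal the state with probability $2/3$, so that $\tau=1$. There are three kinds of action.

- For $n\ge1$, the action $w_n$ causes no motion, and costs $1/n$ in state 0 and $2^n$ in state 1.
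- For $n\ge1$, the action $b_n$ costs 1 and moves state 1 to state 0 with probability $1-1/n$.
- A final action costs $C$ and moves both states to 0.

From state 0 the total cost can be made arbitrarily small, so $V\le C$. Suppose $x_1>0$, and consider a run which eventually uses only the actions $w_n$ and never uses the final action. A signal at most halves the conditional probability of state 1. That probability is therefore at least $\varepsilon2^{-t}$ at time $t$, for some $\varepsilon>0$ depending on the run. The conditional expected cost at large times is then at least $\min(1/t,\varepsilon)$, and its sum diverges. Using the actions $b_n$ infinitely often also has infinite cost. Thus $V(x)=C$.

On the other hand, using $b_{n'}$ once and $w_n$ thereafter, with $n'\to\infty$ and then $n\to\infty$, shows that $V_\omega\le1$. Since $V_{\beta+\omega}\le V_\omega+\sup_\Phi V_\beta$, we get $V_{\omega N}\le N$. As $C$ is arbitrary, the exponent $d=2$ of Theorem 1 is needed here. We do not claim that the factor $2^d-1$ in Theorem 1(b) is best possible.

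Finally, for the countably infinite state sets also allowed in [6], no countable ordinal need suffice. Take one signal. The states are the finite strings of positive integers and an absorbing state $\dagger$. The empty string is absorbing and costs 1; all other states cost nothing. Action $n$ deletes the first term of a string beginning with $n$, and sends other non-empty strings to $\dagger$.

For a non-empty well-founded tree $\mathcal T$ of strings, let $x$ give positive mass to exactly those strings which lie outside $\mathcal T$, and any mass to $\dagger$. Every sequence of actions leaves $\mathcal T$, so $V(x)=\infty$. An action $n$ with $(n)\in\mathcal T$ costs nothing and leads to a distribution of the same kind for the subtree at $(n)$. By induction, $V_\alpha(x)=0$ whenever $\alpha$ is at most the rank of $\mathcal T$. These ranks are unbounded among the countable ordinals.
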